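# On the Floquet exponent computed by a truncated Toeplitz Block Lyapunov inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite-dimensional Toeplitz Block LMI is made finite by keeping $q$ harmonics of the unknown and truncating the inequalities at order $m$. This paper determines the growth rate certified by the harmonic Lyapunov inequality, in exact arithmetic, when $q$ and $m$ grow proportionally. We consider real linear time periodic systems with $n\ge2$ states whose state matrix is a trigonometric polynomial satisfying an explicit, generic nondegeneracy condition. If $q/m$ has a limit strictly between two explicit thresholds $\theta_{k-1}$ and $\theta_k$, the certified rate converges to the $k$-th largest real part of the Floquet exponents. The thresholds depend only on $n$, and the first is $2/n$. For $q=2m$, the limit is the smallest real part, so unstable systems can be certified stable at all large orders. We also find the exact exponent of the superexponentially small margin of these false certificates. For the unstable Mathieu equation, the critical ratio is $q/m=1$.

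## I. Introduction

Harmonic modeling turns the differential Lyapunov inequality of a linear time periodic (LTP) system into an algebraic inequality between infinite Toeplitz block matrices, called a TBLMI. Vernerey, Riedinger and Daafouz [1] reduce TBLMIs to finite problems by restricting the unknown to $q$ harmonics and keeping principal submatrices of order $m$. Their scheme was extended to robust control in [2] and is implemented in the toolbox [3].

Truncating the harmonic state matrix itself can make a stable system look unstable at every order [4], although convergent stability tests can be extracted from that matrix by other means [5]. The truncation of [1] avoids this defect, because a solution of the infinite inequality solves all its truncations. The converse is more delicate, since a positive finite Toeplitz matrix need not have a positive symbol (see [6] for the scalar case). The convergence theorem of [1] fixes $q$ before taking $m$ large. In computations, however, the two orders are comparable: [1] uses $q=2m$ and suggests $q=m$, while the example in [3] uses $q=m/2$. To our knowledge, it has not been asked what the Lyapunov inequality computes in this regime.

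We answer this question for real trigonometric polynomial systems satisfying Assumption 1 below, which holds on an open set of full measure in each positive degree. Let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of the Floquet exponents. Put $D_i=i(i+1)/2$ and

$$\theta_k=2\,\frac{D_n-D_{n-k}}{D_n+D_{n-k}}\quad(0\le k<n),\qquad \theta_n=+\infty. \tag{1}$$

If $q/m\to\theta\in(\theta_{k-1},\theta_k)$, the certified growth rate tends to $\lambda_k$. The test is therefore asymptotically exact below $\theta_1=2/n$, and it overlooks one more mode at each threshold.

The proof rests on a two-sided Hermite–Padé theorem for Floquet solutions. We borrow the Wronskian argument of Shidlovskii's lemma [7], [8] and Mahler's duality between approximation problems [9]. Shidlovskii's lemma shows that a certain determinant is nonzero. We need a lower bound on its size for arbitrary complex coefficients, and obtain it from the behavior of the solutions in complex time.

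Section II collects the tools and Section III states the problem. Section IV proves the results, and Section V applies them to the Mathieu equation.

**Notations:** $M'$ is the transpose and $M^*$ the conjugate transpose. The period is $2\pi$ and $z=e^{\mathsf jt}$. A periodic function is written $f=\sum_a\hat f(a)z^a$. Its degree is the largest $|a|$ with $\hat f(a)\neq0$, and $[f]_N=\sum_{|a|\le N}\hat f(a)z^a$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\langle M,X\rangle$ is the mean of $\operatorname{tr}(M'X)$ over a period. Real parts of matrices are taken entrywise.

## II. Preliminaries

### A. Truncated Toeplitz block matrices

For a periodic Hermitian matrix function $M$, the truncation $\mathcal T_m(M)$ of [1] is the matrix of the form $\frac1{2\pi}\int_0^{2\pi}u^*Mu\,dt$ on vector polynomials $u$ of degree at most $m$. It depends only on $[M]_{2m}$.

By the matrix Fejér–Riesz theorem [10], a polynomial $X\ge0$ of degree at most $2m$ equals $UU^*$ with $\deg U\le m$. Hence, for real symmetric $M$ and $X$,

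$$\mathcal T_m(M)\ge\tau I,\quad X\ge0,\quad \deg X\le2m\quad\Longrightarrow\quad\langle M,X\rangle\ge\tau\langle I,X\rangle. \tag{2}$$

### B. Nondegenerate systems

Consider $\dot y=B(t)y$ in dimension $D$, where $B$ is a real trigonometric polynomial. Its solutions are entire in $t$, hence holomorphic in $z$ on the Riemann surface of the logarithm. Sectors are taken on that surface.

**Definition 1.** The system is *nondegenerate of order* $\kappa>0$ if it has a fundamental matrix $Y$ with the following properties.

- (a) On each bounded range of $\arg z$, $|Y^{\pm1}|\le\exp(C|z|^\kappa)$ for $|z|\ge1$.
- (b) As $z\to\infty$ in some sector of opening $\beta>\pi/\kappa$, we have $Y=H\operatorname{diag}(e^{Q_i})$. Here $H$ and $Q_i$ are holomorphic, $H^{\pm1}=O(|z|^C)$, and $Q_i=\mu_iz^\kappa+o(|z|^\kappa)$ with distinct $\mu_i$.
- (c) The monodromy matrix $\Gamma$, defined by $Y(t+2\pi)=Y(t)\Gamma$, leaves no coordinate subspace invariant other than $0$ and $\mathbb C^D$.

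The adjoint system $\dot y=-B'y$ is then nondegenerate too, with fundamental matrix $(Y')^{-1}$.

Our system is

$$\dot x=A(t)x,\qquad A=\sum_{|a|\le d}A_az^a,\qquad A(t)\in\mathbb R^{n\times n},\quad n\ge2,\quad d\ge1. \tag{3}$$

Its symmetric square is the following system of dimension $D_n$, acting on complex symmetric matrices:

$$\dot X=AX+XA'. \tag{4}$$

**Assumption 1.** System (3) satisfies (a) and (b) for some $\kappa$. The sums $\mu_i+\mu_l$, $i\le l$, are distinct, and $\operatorname{Sym}^2\Gamma$ satisfies (c) in the monomial basis $e_ie_l$.

Under this assumption both (3) and (4) are nondegenerate of order $\kappa$. The assumption is unchanged when $A$ is replaced by $A-\alpha I$. To verify it we use a classical result ([11], [12]; see also [13, Sec. 3]).

**Theorem 1.** Let $A$ be a complex Laurent polynomial with top term $A_dz^d$, $d\ge1$, and let $S^{-1}A_dS$ be diagonal with distinct entries. On some sector of opening greater than $\pi/d$, the system $\mathsf jz\,dx/dz=Ax$ has a unique fundamental matrix $Y=H_0z^{R_0}e^Q$ with $H_0\to S$ at infinity. Here $R_0$ is constant and diagonal, and $Q$ is a diagonal polynomial with no constant term and with leading term $S^{-1}A_dS\,z^d/(\mathsf jd)$. The same sector serves for all nearby $A_d$ and all lower coefficients, and $Y$ depends holomorphically on the coefficients and on $S$.

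**Proposition 1.** For every $n\ge2$ and $d\ge1$, Assumption 1 holds with $\kappa=d$ on an open set of full measure in the space of systems (3).

*Proof.* Gronwall's inequality gives (a). Outside a proper algebraic set, the sums of two eigenvalues of $A_d$ are distinct, and Theorem 1 gives (b).

It now suffices that $\Gamma$ have no zero entry. Indeed, the image of any monomial then involves $e_1^2$, and the image of $e_1^2$ involves every monomial.

Let $A_d$ range over a small ball with a holomorphic choice of $S$, and let the other coefficients be arbitrary complex matrices. The product of the entries of $\Gamma$ is holomorphic on this connected set. For $A=A_dz^d+\epsilon A_0$, variation of constants gives

$$\Gamma=I+2\pi\epsilon\,S^{-1}A_0S+O(\epsilon^2),$$

because $e^{(\mu_l-\mu_i)z^d}$ has mean one. So the product is not identically zero. The relations $A_{-a}=\bar A_a$ define a real form of the parameter space, on which the zero set of the product therefore has measure zero. Countably many balls cover all cases. ∎

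### C. Weighted norms

Fix $\kappa$ and set $r=m^{1/\kappa}$. We use the norms

$$\|f\|_\rho=\sum_a|\hat f(a)|\rho^a,\qquad \|f\|_*=\sum_a|\hat f(a)|r^{|a|},\qquad \|f\|_\circ=\sup_a|\hat f(a)|r^{-|a|}.$$

The first two are submultiplicative. The third is dual to the second, and $\|fg\|_\circ\le\|f\|_*\|g\|_\circ$.

We write $a_m\lesssim b_m$ if $a_m\le e^{Cm}b_m$ for some $C$ and all large $m$. We call $a_m\ge0$ *negligible* if $a_m^{1/m}\to0$. For example, $r^{-\epsilon m}$ is negligible for every $\epsilon>0$. The estimate $a_m\lesssim b_m$ fails exactly when $b_m/a_m$ is negligible along a subsequence. The lemmas below apply along any subsequence and to any choice of polynomials for each $m$, so their estimates are uniform in these polynomials.

A *Floquet factor* of $\dot y=By$ is an invertible periodic $\Psi$ with $\dot\Psi=B\Psi-\Psi\Lambda$, where $\Lambda$ is constant and possibly complex. Property (a) and the reality of $B$ give $|\Psi^{\pm1}|\le\exp C(|z|^\kappa+|z|^{-\kappa})$. Cauchy's estimates at the radii $(2r)^{\pm1}$ then yield

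$$\|\Psi^{\pm1}\|_*\lesssim1. \tag{5}$$

## III. Motivations and problem formulation

Define

$$LP=\dot P+A'P+PA,\qquad L^\dagger X=AX+XA'-\dot X,$$

so that $\langle LP,X\rangle=\langle P,L^\dagger X\rangle$. The harmonic Lyapunov operator $(\mathcal A-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A-\mathcal N)$ of [1] is the Toeplitz block matrix of $LP$. The scheme of [1], applied to $A-\alpha I$ with all harmonics of $A$ retained, gives the following problem.

$\mathbf{LYAP}_{q,m}(\alpha)$: find a real symmetric $P$ of degree at most $q$ such that

$$\mathcal T_m(P)>0,\qquad\mathcal T_m(LP-2\alpha P)<0.$$

Feasibility is preserved when $q$ or $\alpha$ increases. The *certified rate* $\alpha_{q,m}$ is the infimum of the feasible $\alpha$. Without banding or truncation this infimum is $\lambda_1$. It is also $\lambda_1$ for all $q,m$ when $A$ is constant, as one sees by averaging $P$. Some nondegeneracy assumption is thus needed for our results.

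We want the limit of $\alpha_{q,m}$ when $q/m$ converges. We also want the size of the best relative *margin*

$$\tau_{q,m}=\sup_P\frac{\lambda_{\min}(\mathcal T_m(P))}{\langle I,P\rangle},$$

where $P$ ranges over the solutions of $\mathbf{LYAP}_{q,m}(0)$. The denominator is the trace operator of [1].

## IV. Main results

We proceed in three steps. The first bounds a Wronskian from below. The second determines how many harmonics of a polynomial can be prescribed in Floquet coordinates. The third uses this count to construct either a solution of the truncated inequality or a proof of its infeasibility.

In the first two steps, $\dot y=By$ is any nondegenerate system of dimension $D$.

### A. A Wronskian bound

Let $\nabla u=\dot u-Bu$ and $W(u)=\det[u,\nabla u,\dots,\nabla^{D-1}u]$. For a polynomial $u$, we have $\deg W(u)\le D\deg u+O(1)$.

**Lemma 1.** If $\deg u=O(m)$, then $\|u\|_r^D\lesssim\|W(u)\|_r$. The same holds with $1/r$ in place of $r$.

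*Proof.* The second assertion follows from the first by conjugation. Normalize $\|u\|_r=1$. It suffices to show that every subsequence has a further subsequence along which $\|W(u)\|_r\gtrsim1$.

Put $z=r\zeta$ and $g=Y^{-1}u$. Then $W(u)=\det Y\cdot\operatorname{Wr}(g_1,\dots,g_D)$, where $\operatorname{Wr}$ is the ordinary Wronskian in $t$. We have $|u|\le\max(|\zeta|,1/|\zeta|)^{\deg u}$. By (a), $|g|\lesssim1$ on each compact subset of the $\zeta$-surface.

By the three circles theorem, a sequence with such bounds that is negligible on one disc is negligible on every compact set, together with its derivatives. Call such a sequence *null*.

Let $\varphi$ be the direction of the bisector in (b), and put $\gamma=\pi/\beta<\kappa$. The variable $w=(e^{-\mathsf j\varphi}\zeta)^\gamma$ maps the sector onto the right half-plane. Let $\Delta=\{|w-3|\le1\}$. After passing to a subsequence, each $g_i$ is either null or satisfies $\max_\Delta|g_i|\gtrsim1$. Let $J$ be the set of indices of the second kind. It is nonempty, since $u=Yg$ and $\max_{|z|=r}|u|\gtrsim1$.

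*Step 1: the Wronskian of $(g_i)_{i\in J}$ is $\gtrsim1$ at some point of a fixed compact set.*

Put $\eta_i=e^{Q_i}g_i=(H^{-1}u)_i$. For a suitable $K$, the function $\eta_i/(2w)^{Km}$ is bounded by one on $\operatorname{Re}w>1$. For $i\in J$, its maximum modulus on $\Delta$ is $\gtrsim1$.

Let $R\ge10$. The Green function $\log|(w+R-2)/(w-R)|$ of this half-plane is at most $\log17$ on $|w-R|=R/8$, and at least $c/R$ on $\Delta$. Use it as a barrier in the maximum principle, and write $w=R(1+\xi/2)$. For $i\in J$ we obtain

$$\sup_{|\xi|<1}\log|\eta_i|\le M,\qquad\max_{|\xi|\le1/4}\log|\eta_i|\ge-M,\qquad M=K_1Rm, \tag{6}$$

with $K_1$ independent of $R$ and $m$.

These bounds imply that, at some point $|\xi_0|\le1/2$ common to all $i\in J$,

$$\log|\eta_i|\ge-CM,\qquad|\partial_\xi^l\log\eta_i|\le CM^l\quad(1\le l<D), \tag{7}$$

where $C$ depends only on $D$. To see this, note that by Jensen's formula the $\eta_i$ have $O(M)$ zeros $\xi_a$ in $|\xi|\le7/8$. Dividing $\eta_i$ by the unit-disc Blaschke factors of its zeros in that set preserves (6). By Harnack's inequality, the log-modulus of the quotient and the derivatives of its logarithm are $O(M)$ on $|\xi|\le1/2$. The sum $\sum_a|\xi-\xi_a|^{-1}$ has integral $O(M)$ over this disc, so it is $O(M)$ at some point $\xi_0$. At that point the Blaschke products also satisfy the bounds in (7).

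Now set $\Omega=mR^{\kappa/\gamma}$ and $\chi(\xi)=e^{\mathsf j\kappa\varphi}(1+\xi/2)^{\kappa/\gamma}$. For fixed $R$, we have $Q_i=\Omega\mu_i\chi+o(m)$ on $|\xi|<1$. Since $g_i=e^{-Q_i}\eta_i$, (7) gives

$$\frac{\partial_\xi^lg_i}{\Omega^lg_i}(\xi_0)=\big(-\mu_i\,\partial_\xi\chi(\xi_0)\big)^l+O(R^{1-\kappa/\gamma})+o(1).$$

The $\mu_i$ are distinct, and $|\partial_\xi\chi|$ is bounded above and away from zero. Fix $R$ large. The determinant of these quantities, for $i\in J$ and $0\le l<|J|$, is then close to a Vandermonde determinant bounded away from zero. Also $|g_i(\xi_0)|\gtrsim1$ by (7). Passing from $\xi$ to $t$ multiplies the Wronskian by a power of $d\xi/dt$, which is bounded away from zero. This proves Step 1.

*Step 2: $J=\{1,\dots,D\}$.*

By Step 1, no fixed nontrivial combination of the $g_l$, $l\in J$, is null. We have $g(t+2\pi)=\Gamma^{-1}g(t)$, and $g_i(t+2\pi)$ is null for $i\notin J$. Therefore $(\Gamma^{-1})_{il}=0$ for $i\notin J$ and $l\in J$. Property (c) forces $J=\{1,\dots,D\}$.

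Since $|\det Y|\gtrsim1$ on compact sets, $|W(u)|\gtrsim1$ at a point where $|z|/r$ is bounded above and away from zero. As $\deg W(u)=O(m)$, this gives $\|W(u)\|_r\gtrsim1$. ∎

### B. Banded approximation in Floquet coordinates

Fix a Floquet factor $\Psi$ with $\Lambda$ block diagonal, and fix $\delta>0$. Let $\ell,N_1,\dots,N_D$ be nonnegative integers of size $O(m)$, with $N_i$ constant on each block of $\Lambda$.

**Lemma 2.** Suppose that $\sum N_i\ge D\ell+\delta m$, $\deg u\le\ell$ and $\|u\|_*\lesssim1$. Put $f=\Psi^{-1}u$. If $\|[f_i]_{N_i}\|_r$ is negligible for every $i$ with $N_i>0$, then $\|u\|_r$ is negligible. The same holds with $1/r$ in place of $r$.

*Proof.* Fix $h>1$. For $r/(4h)\le\rho\le r/h$ and large $m$, we have $\rho^a\le h^{-|a|}r^{|a|}$ for all $a$. When $N_i>0$, this gives

$$\|f_i\|_\rho\le h^{-N_i}\|f_i\|_*+(4h)^{N_i}\|[f_i]_{N_i}\|_r\le e^{Cm}h^{-N_i},$$

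with $C$ independent of $h$, by (5). The final bound also holds when $N_i=0$. At $\rho=r/(2h)$ it holds, with a larger $C$, for the first $D-1$ derivatives of $f_i$.

We have $\nabla^lu=\Psi(d/dt-\Lambda)^lf$, and row $i$ of $(d/dt-\Lambda)^lf$ involves only the block containing $i$. Hence $\|W(u)\|_\rho\le e^{C_1m}h^{-\sum N_i}$. The degree bound on $W(u)$ yields

$$\|W(u)\|_r\le(2h)^{D\ell+O(1)}\|W(u)\|_\rho\le e^{C_2m}h^{-\delta m+O(1)},$$

with $C_2$ independent of $h$. Since $h$ is arbitrary, $\|W(u)\|_r$ is negligible, and Lemma 1 concludes. The other case uses the reciprocal radii. ∎

**Theorem 2.** For a nondegenerate system, the following hold.

1. If $\sum N_i\ge D\ell+\delta m$, every $u$ of degree at most $\ell$ satisfies
$$\|u\|_*\lesssim\max_{i:\,N_i>0}\|[(\Psi^{-1}u)_i]_{N_i}\|_*.$$
2. If $\sum N_i\le D\ell-\delta m$, then for large $m$ and every $F$ with $\|F\|_*<\infty$ there is $u$ of degree at most $\ell$ such that
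$$\|u\|_*\lesssim\|F\|_*,\qquad\|(\Psi^{-1}(u-F))_i\|_{C^1}\lesssim r^{-N_i}\|F\|_*\quad(1\le i\le D).$$

*Proof.* If 1) fails, there is a sequence with $\|u\|_*=1$ and negligible right-hand side. By Lemma 2, both $\|u\|_r$ and $\|u\|_{1/r}$ are negligible. This is impossible, since their sum is at least one.

For 2), put $\epsilon=\delta/(4D)$ and increase every $N_i$ by $\lceil\epsilon m\rceil$. It suffices to solve

$$[(\Psi^{-1}u)_i]_{N_i}=[(\Psi^{-1}F)_i]_{N_i}\quad(1\le i\le D),\qquad\|u\|_*\lesssim\|F\|_*,$$

because the $C^1$ bounds then follow from (5). By finite-dimensional duality, it is enough to prove

$$\|\eta\|_\circ\lesssim\|[\phi]_\ell\|_\circ,\qquad\phi=(\Psi')^{-1}\eta, \tag{8}$$

for all $\eta$ with $\deg\eta_i\le N_i$.

Suppose instead that $\|\eta\|_\circ=1$ and $\|[\phi]_\ell\|_\circ$ is negligible. Set $N=\max(\ell,N_1,\dots,N_D)+\lceil\epsilon m\rceil$. By (5), uniformly in $a$,

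$$|\hat\phi(a)|\lesssim\max_{|b|\le N-\epsilon m}r^{|b|-|a-b|}.$$

The maximum is at most $r^{|a|}$ for all $a$, and at most $r^{|a|-2\epsilon m}$ for $|a|>N$. Thus $\phi=\phi^-+\phi^++e$, where $\phi^-$ and $\phi^+$ collect the harmonics in $[-N,-\ell)$ and $(\ell,N]$, and $\|e\|_\circ$ is negligible.

Consider component $i$ of

$$\Psi'\phi^-=\eta-\Psi'\phi^+-\Psi'e$$

at a harmonic $-a$ with $a>N_i$. The first term contributes zero. The second is $\lesssim\max_{b>0}r^{b-(a+b)}=r^{-a}$, and the third is $\lesssim r^a\|e\|_\circ$. Since $a>\epsilon m$, this coefficient multiplied by $r^{-a}$ is negligible, uniformly in $a$.

Let $p=(z/r)^N\phi^-$. Its harmonics lie in $[0,N-\ell)$, and $\|p\|_*=\|p\|_r=\|\phi^-\|_r\lesssim1$. We have just shown that $\|[(\Psi'p)_i]_{N-N_i-1}\|_r$ is negligible. Moreover, for large $m$,

$$\sum_i(N-N_i-1)\ge D(N-\ell)+\delta m/2.$$

Apply Lemma 2 to $p$ and the adjoint system, whose Floquet factor is $(\Psi')^{-1}$. It shows that $\|\phi^-\|_r$ is negligible. The mirror argument shows that $\|\phi^+\|_{1/r}$ is negligible. Hence $\|\eta\|_\circ\lesssim\|\phi\|_\circ$ is negligible, a contradiction. This proves (8). ∎

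### C. The thresholds and the certified rate

Suppose that $k$ of the $\lambda_i$ are positive and the other $s=n-k$ are negative. Choose a Floquet factor $\Phi=(\Phi_1,\Phi_2)$ of (3) with

$$\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2),\qquad\Lambda_1+\Lambda_1^*>0,\qquad\Lambda_2+\Lambda_2^*<0.$$

A rescaled Jordan basis achieves this. The projections $E_1=\Phi\operatorname{diag}(I_k,0)\Phi^{-1}$ and $E_2=I-E_1$ onto the unstable and stable subspaces are real.

Let $V$ consist of the last $s$ columns of $(\Phi')^{-1}$, and put

$$F_i=\operatorname{Re}(\Phi_i\Phi_i^*),\qquad G=\operatorname{Re}(VV^*).$$

By (5), their $*$-norms are $\lesssim1$. Differentiation gives

$$L^\dagger(\Phi_1\Phi_1^*)=\Phi_1(\Lambda_1+\Lambda_1^*)\Phi_1^*,\qquad L(VV^*)=V(\Lambda_2+\Lambda_2^*)'V^*.$$

Therefore, for some $c>0$,

$$F_1,\ L^\dagger F_1\ge cE_1E_1',\qquad F_2\ge cE_2E_2',\qquad G,\ -LG\ge cE_2'E_2. \tag{9}$$

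The Floquet coordinates of (4) are $\tilde X=\Phi^{-1}X(\Phi')^{-1}$. They split into three invariant blocks $\tilde X_{11}$, $\tilde X_{12}$ and $\tilde X_{22}=V'XV$, of dimensions $D_k$, $ks$ and $D_s$. The $C^0$ and $C^1$ norms of $\tilde X_{il}$ are comparable to those of $X_{il}=E_iXE_l'$. The operator $L^\dagger$ and the real part act on each $X_{il}$ separately.

**Theorem 3.** Let Assumption 1 hold. Suppose that $k$ of the $\lambda_i$ are positive and the others are negative, with $1\le k<n$. Let $\theta>0$.

1. If $\theta<\theta_k$, then $\mathbf{LYAP}_{q,m}(0)$ is infeasible for all large $m$ and all $q\le\theta m$.
2. If $\theta>\theta_k$, then $\mathbf{LYAP}_{q,m}(0)$ is feasible for all large $m$ and all $q\ge\theta m$.
3. In the second case, uniformly in $q\ge\theta m$,
$$\log\tau_{q,m}=-\Big(\frac{2n}{\kappa(n-k)}+o(1)\Big)\,m\log m.$$

*Proof.* Put $b=\lfloor(1+\theta/2)m\rfloor$. By (1),

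$$D_n(1-\theta/2)-D_s(1+\theta/2)\quad\text{has the sign of}\quad\theta_k-\theta. \tag{10}$$

*Assertion 1).* We first approximate the instability certificate $F_1$ by a polynomial. We then correct the small error in the stable directions, using only harmonics that are absent from $P$ and $LP$.

Take any $0<\nu<\nu_1<n/s$ and set $\varepsilon=r^{-\nu m}$. Apply Theorem 2.2 to (4) with target $F_1$, degree $\ell=2m-d$, and orders

$$N_{11}=\lceil\epsilon_0m\rceil,\qquad N_{12}=\lceil\nu_1m\rceil,\qquad N_{22}=\lceil2\nu_1m\rceil.$$

This is allowed for small $\epsilon_0>0$, because

$$ks\nu_1+2D_s\nu_1=s(n+1)\nu_1<2D_n.$$

Let $X$ be the real part of the resulting polynomial. The three blocks of $X-F_1$ are $o(1)$, $o(\varepsilon)$ and $o(\varepsilon^2)$ in $C^1$. Using (9) and absorbing the cross terms, we get

$$X,\ L^\dagger X\ \ge\ \tfrac c2E_1E_1'-o(\varepsilon^2)E_2E_2'. \tag{11}$$

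Both polynomials have degree at most $2m$.

Next observe that

$$1+\frac{\theta_k}2=\frac{2n(n+1)}{n(n+1)+s(s+1)}<\frac ns,$$

since $n(n+1)+s(s+1)-2s(n+1)=k(k+1)>0$. We may therefore choose $\nu>1+\theta/2$.

Apply Theorem 2.2 again, now with target $z^{-b}F_2$, degree $\ell=2m-b-d-2$, and orders

$$N_{11}=N_{12}=0,\qquad N_{22}=b+\lceil\epsilon_0m\rceil.$$

By (10), this is allowed for small $\epsilon_0$. The target has $*$-norm $\lesssim r^b$. We obtain a polynomial $U$ with $|U|\lesssim r^b$ and $U_{22}=z^{-b}F_2+o(1)$ for real $t$.

The polynomial $Z=\operatorname{Re}(z^bU)$ has harmonics only in $q+d<|a|\le2m$. It satisfies $Z_{22}=F_2+o(1)$ and $\varepsilon|Z|=o(1)$. Consequently

$$\varepsilon^2Z\ge\tfrac c2\varepsilon^2E_2E_2'-o(1)E_1E_1'.$$

Together with (11), this shows that $X+\varepsilon^2Z$ and $L^\dagger X+\varepsilon^2Z$ are positive definite at every $t$ for large $m$. If $P$ were a solution, (2) would give

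$$0<\langle P,L^\dagger X+\varepsilon^2Z\rangle+\langle-LP,X+\varepsilon^2Z\rangle=\varepsilon^2\langle P-LP,Z\rangle.$$

The right-hand side vanishes because $\deg(P-LP)\le q+d$. This proves 1).

*Assertion 2).* We may assume $\theta<2$. We perturb $G$ within the stable block so as to open a gap in its harmonics.

Put $\ell=2m+d-b$, so that $0<b-\ell\le\theta m$ for large $m$. Let $\mathcal V$ be the space of complex symmetric polynomials

$$X=z^bX^++z^{-b}X^-,\qquad\deg X^\pm\le\ell.$$

We claim that, for some $\epsilon_0>0$ and all large $m$,

$$|\langle G,X\rangle|\le r^{-\epsilon_0m}\max_{|a|\le2b}\big|\widehat{V'XV}(a)\big|\qquad(X\in\mathcal V). \tag{12}$$

Assume $\|X^+\|_*=1\ge\|X^-\|_*$, the other case being symmetric. Since $\|G\|_*\lesssim1$, we have $|\langle G,X\rangle|\lesssim r^{-b}$.

Set $N=b-\lceil2\epsilon_0m\rceil$. By (10), for small $\epsilon_0$, Theorem 2.1 applies to $X^+$ with $N_{22}=N$ and $N_{11}=N_{12}=0$. It gives an index $|a|\le N$ at which the coefficient of $V'X^+V$ is $\gtrsim r^{-N}$. The coefficient of $V'XV$ at $b+a$ is this coefficient plus that of $V'X^-V$ at $2b+a$. The latter is $\lesssim r^{-(2b-N)}$, which is negligible relative to $r^{-N}$. The maximum in (12) is thus $\gtrsim r^{-N}$, and (12) follows.

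By (12) and the Hahn–Banach theorem, there is a complex symmetric $s\times s$ polynomial $\sigma$ of degree at most $2b$ such that

$$\sum_a|\hat\sigma(a)|\le r^{-\epsilon_0m},\qquad\langle G+V\sigma V',X\rangle=0\quad(X\in\mathcal V).$$

Hence $P^\sharp=G+\operatorname{Re}(V\sigma V')$ has no harmonics in $b-\ell\le|a|\le2m+d$. Moreover $\|\sigma\|_{C^1}\to0$, and

$$L(V\sigma V')=V(\dot\sigma+\Lambda_2'\sigma+\sigma\Lambda_2)V'.$$

By (9), for large $m$,

$$P^\sharp,\ -LP^\sharp\ge\tfrac c2E_2'E_2. \tag{13}$$

Let $P=[P^\sharp]_{b-\ell}$, which has degree at most $q$. The difference $P^\sharp-P$ has only harmonics of order greater than $2m+d$. Therefore

$$\mathcal T_m(P)=\mathcal T_m(P^\sharp),\qquad\mathcal T_m(LP)=\mathcal T_m(LP^\sharp).$$

To obtain strict inequalities, take $\nu>n/s$. Apply Theorem 2.1 to system (3) with $\ell=m$, order $0$ on the unstable block and order $\lceil\nu m\rceil$ on the stable block. For $\deg u\le m$ it gives

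$$\|u\|_{L^2}\lesssim\|u\|_*\lesssim r^{\nu m}\|E_2u\|_{L^2}.$$

By (13), the least eigenvalues of $\mathcal T_m(P)$ and $-\mathcal T_m(LP)$ are $\gtrsim r^{-2\nu m}$. This proves 2).

*Assertion 3).* The solution just constructed has $\langle I,P\rangle=O(1)$. Hence $\tau_{q,m}\gtrsim r^{-2\nu m}$ for every $\nu>n/s$.

Conversely, take $0<\nu<n/s$, $\varepsilon=r^{-\nu m}$ and $X$ as in (11), whose construction does not involve $q$ or $\theta$. For large $m$, both $X+\varepsilon^2I$ and $L^\dagger X+\varepsilon^2I$ are positive definite, and the mean trace of the latter is at least some $c_1>0$. By (2), every solution $P$, of any degree, satisfies

$$\begin{aligned}c_1\lambda_{\min}(\mathcal T_m(P))&\le\langle P,L^\dagger X+\varepsilon^2I\rangle+\langle-LP,X+\varepsilon^2I\rangle\\&=\varepsilon^2\langle P,I-A-A'\rangle\le C\varepsilon^2\langle I,P\rangle.\end{aligned} \tag{14}$$

The last step applies (2) to $(C-1)I+A+A'\ge0$. Since $r=m^{1/\kappa}$, letting $\nu$ tend to $n/s$ from both sides proves 3). ∎

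We can now identify the limit of the certified rate.

**Theorem 4.** Let Assumption 1 hold, and let $q,m\to\infty$ with $q/m\to\theta\in[0,+\infty]$. Then

$$\theta_{k-1}<\theta<\theta_k\quad\Longrightarrow\quad\alpha_{q,m}\to\lambda_k\qquad(1\le k\le n).$$

The limit is $\lambda_1$ when $\theta=0$, and $\lambda_n$ when $\theta=+\infty$.

*Proof.* Fix $\alpha$ different from all the $\lambda_i$, and let $k(\alpha)$ be the number of $\lambda_i$ exceeding it. Apply the preceding constructions to $A-\alpha I$.

If $k(\alpha)=0$, then $G$ and $-LG$ are positive definite. A fixed Fourier partial sum of $G$ has the same property, so the problem is feasible for all large $q$ and all $m$.

If $k(\alpha)=n$, a fixed partial sum $X$ of $F_1$ satisfies $X>0$ and $L^\dagger X>0$. For large $m$ and any $q$, a solution would give $0<\langle P,L^\dagger X\rangle=\langle LP,X\rangle<0$ by (2). The problem is thus infeasible.

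Theorem 3 covers the other values of $k(\alpha)$, and the $\theta_i$ are increasing. If $\alpha>\lambda_k$, then $k(\alpha)\le k-1$ and the problem is eventually feasible. If $\alpha<\lambda_k$, then $k(\alpha)\ge k$ and it is eventually infeasible. Monotonicity in $\alpha$ concludes the proof, including at $\theta=0$ and $\theta=+\infty$. ∎

**Remark 1.** Estimate (14) holds for every $q$, so a very small margin repairs the test. Under Assumption 1, add the linear constraint $\mathcal T_m(P)\ge2^{-m}\langle I,P\rangle I$. For large $m$ it excludes all false certificates, by (14), and retains the fixed certificate used above for $\alpha>\lambda_1$. The certified rate then tends to $\lambda_1$ however $q$ and $m$ tend to infinity. For the same reason, a solver that enforces a fixed relative margin will not return false certificates at large orders.

## V. Illustrative example

Consider the damped Mathieu equation

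$$\ddot x+c_0\dot x+(a_0+a_1\cos t)x=0,\qquad c_0\ge0,\quad a_1\ne0,$$

with parameters for which $\lambda_1>0$. Since $\lambda_1+\lambda_2=-c_0$, we have $\lambda_2<0$.

The top coefficient $A_1$ is nilpotent, so we check Assumption 1 directly. In the variables $(x,z^{-1/2}\dot x)$, the system matrix is a Laurent polynomial in $z^{1/2}$ with top term

$$z^{1/2}\begin{pmatrix}0&1\\-a_1/2&0\end{pmatrix}.$$

Gronwall's inequality and Theorem 1, applied in the variable $z^{1/2}$, give (a) and (b) with $\kappa=1/2$ and $\mu_2=-\mu_1\ne0$. The three sums $2\mu_1,0,-2\mu_1$ are distinct.

The sector has opening greater than $2\pi$, and one turn changes the sign of $z^{1/2}$. Comparing growth on two rays a full turn apart shows that neither column of $Y$ returns to a multiple of itself. Thus $\Gamma_{12}\Gamma_{21}\ne0$. Also $\operatorname{tr}\Gamma\ne0$, because the two multipliers have different moduli. Say $\Gamma_{11}\ne0$. Then the images of $e_1e_2$ and $e_2^2$ involve $e_1^2$, whose image involves all three monomials. Assumption 1 follows.

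Here $\theta_1=1$. For every $\epsilon>0$ and all large $m$, the test rejects this unstable equation if $q\le(1-\epsilon)m$. It certifies the equation stable if $q\ge(1+\epsilon)m$, with best margin $m^{-(8+o(1))m}$.

For any system satisfying Assumption 1, Theorem 4 gives the following limits of $\alpha_{q,m}$ at the three ratios mentioned in the introduction.

| $n$ | $\theta_1,\dots,\theta_{n-1}$ | $q=m/2$ | $q=m$ | $q=2m$ |
|---|---|---|---|---|
| 2 | $1$ | $\lambda_1$ | critical | $\lambda_2$ |
| 3 | $2/3,\ 10/7$ | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ |
| 4 | $1/2,\ 14/13,\ 18/11$ | critical | $\lambda_2$ | $\lambda_4$ |
| 5 | $2/5,\ 6/7,\ 4/3,\ 7/4$ | $\lambda_2$ | $\lambda_3$ | $\lambda_5$ |

These limits concern the Lyapunov inequality. They do not contradict the computations in [1] and [3], which concern the LQR problem.

## VI. Conclusion

For trigonometric polynomial systems satisfying a generic nondegeneracy condition, the ratio $q/m$ selects which Floquet exponent the truncated harmonic Lyapunov inequality computes. A limiting ratio below $2/n$ gives the true growth rate. Each threshold in (1) hides one more mode, and an exponentially small margin constraint restores the correct limit. The results are asymptotic and give no explicit order from which they apply. The behavior exactly at the thresholds, and for state matrices with infinitely many harmonics, remains open.

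## References

[1] F. Vernerey, P. Riedinger and J. Daafouz, "On solving infinite-dimensional Toeplitz Block LMIs," arXiv:2303.08465, 2023.

[2] F. Vernerey, P. Riedinger and J. Daafouz, "A TBLMI framework for harmonic robust control," *IEEE Trans. Automat. Control*, 70(4), 2537–2551, 2025.

[3] M. Grosso, P. Riedinger and J. Daafouz, "The PhasorArray Toolbox for harmonic analysis and control design," arXiv:2510.21294, 2025.

[4] P. Riedinger and J. Daafouz, "Solving infinite-dimensional harmonic Lyapunov and Riccati equations," *IEEE Trans. Automat. Control*, 68(10), 5938–5953, 2023.

[5] F. Bayer and R. I. Leine, "Explicit error bounds and guaranteed convergence of the Koopman-Hill projection stability method for linear time-periodic dynamics," arXiv:2503.21318, 2025.

[6] M. Ait Rami and D. Henrion, "A hierarchy of LMI inner approximations of the set of stable polynomials," arXiv:1006.5876, 2010.

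[7] A. B. Shidlovskii, *Transcendental Numbers*, de Gruyter, 1989.

[8] S. Fischler and T. Rivoal, "Rational approximations to values of E-functions," arXiv:2312.12043, 2023.

[9] K. Mahler, "Perfect systems," *Compositio Math.*, 19, 95–166, 1968.

[10] M. A. Dritschel and J. Rovnyak, "The operator Fejér–Riesz theorem," in *A Glimpse at Hilbert Space Operators*, Birkhäuser, 2010.

[11] W. Balser, W. B. Jurkat and D. A. Lutz, "Birkhoff invariants and Stokes' multipliers for meromorphic linear differential equations," *J. Math. Anal. Appl.*, 71, 48–94, 1979.

[12] Y. Sibuya, "Perturbation of linear ordinary differential equations at irregular singular points," *Funkcial. Ekvac.*, 11, 235–246, 1968.

[13] P. Boalch, "Symplectic manifolds and isomonodromic deformations," *Adv. Math.*, 163, 137–205, 2001.
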